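# Relevant Changes of Correlation in Non-stationary Time Series: One Test for All Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for a change that exceeds a threshold $\delta$ are usually calibrated as if its date could be estimated consistently. This is impossible for changes of order $n^{-1/2}$, which are common for correlations. We ask whether a single CUSUM test can serve every $\delta\ge0$.

For independent Gaussian observations with known variances we show that, given the location of the CUSUM maximum, its height is stochastically dominated by an explicit law. This holds for every sample size and every mean sequence whose total variation is at most the threshold. In the Brownian limit the bound cannot be improved.

We apply it to the autocorrelation at a fixed lag of a non-degenerate piecewise locally stationary process with eight moments and geometrically decaying dependence. The resulting test needs no resampling, keeps its asymptotic level uniformly in $\delta$ and in the model, and is asymptotically exact at $\delta=0$. Against a single jump that is away from the boundary and of larger order than $n^{-1/2}$, it has the asymptotic power of the optimally weighted two-sample test that knows the date.

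## 1 Introduction

The detection of changes in the dependence of a time series has a long history (see Aue and Horváth (2013) for a review). Tests for a constant correlation, such as that of Wied, Krämer and Dehling (2012), were first derived for series whose other features are essentially stable. Building on Zhou (2013), Dette, Wu and Zhou (2019) allowed the mean, the variance and the higher order structure to vary, and Mies (2023) weakened the smoothness required of such nuisance functions.

Write $\rho(t)$ for the correlation at rescaled time $t$. Dette, Wu and Zhou (2019) treat the classical hypothesis
$$H_0:\ \rho\text{ is constant}.\tag{1.1}$$
Following Dette and Wied (2016), they also treat the case where $\rho$ is a step function with one jump of size $\Delta$, and test
$$H_0:\ |\Delta|\le\delta\qquad\text{versus}\qquad H_1:\ |\Delta|>\delta .\tag{1.2}$$
The two problems are handled by different statistics and different limit theorems. The theory for (1.2) keeps $\delta>0$ fixed, so that a jump of size $\delta$ can be dated consistently.

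Their exchange rate example falls between the two theories. For the lag-1 correlation, with $n=1154$, hypothesis (1.1) is retained at the 5% level, with a $p$-value of 7.6%. Yet the weaker hypothesis $|\Delta|\le0.032$ is rejected at the same level. Here $\sqrt n\,\delta\approx1.1$, so a jump of size $\delta$ cannot be dated reliably. The authors note that thresholds for correlations tend to be small and propose a correction in their Remark 4.2. This raises the question studied here. *Is there one CUSUM test, with nested rejection regions, that is valid for all $\delta\ge0$, exact at $\delta=0$, and loses nothing to the unknown date when the change is large?*

Several lines of work are close to this question. Bücher, Dette and Heinrichs (2021) and Bastian and Dette (2025) test relevant hypotheses for gradually varying means. Their sharp calibrations concern a fixed threshold, while the threshold-free bound in the latter paper is conservative. Elliott and Müller (2014) obtain inference that is uniform in the size of a single break by computing approximately least favourable distributions numerically.

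The closest work is post-selection inference (Hyun et al. (2021), Andrews, Kitagawa and McCloskey (2021), Jewell, Fearnhead and Witten (2022)). In Gaussian models it gives exact tests for the contrast at the estimated date, and hence valid tests of (1.2). It removes the unknown mean sequence by conditioning on all of the data orthogonal to that contrast. The $p$-value then depends on the gaps between the largest CUSUM value and its competitors, so an invariance principle does not transfer it directly to time series with a growing number of candidate dates. Carrington and Fearnhead (2023) gain power by conditioning on less. They use simulation, and their null hypothesis is a constant mean near the estimated date.

We show that it suffices to condition on the estimated date alone, even for the infinite-dimensional hypothesis
$$H_0:\ \mathrm{TV}(\rho)\le\delta ,\tag{1.3}$$
where TV denotes total variation. This contains (1.1), the null hypothesis in (1.2), and all gradual monotone changes of size at most $\delta$. The reason is that, given the location of the CUSUM maximum, a single jump at that very location is least favourable.

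Section 2 introduces the time series model. Section 3 treats independent Gaussian observations with known variances and their Brownian limit. In that limit the existing test for (1.2) exceeds its level for every positive threshold, with or without the correction. We then state the domination theorem and two conditional optimality properties. Section 4 constructs the test for the correlation at a fixed lag. Under the moment and dependence conditions of Section 2, we obtain its uniform asymptotic level and its power against a single interior jump. The results for time series are asymptotic, and no simulations are reported. All proofs are given in Section 5.

## 2 Piecewise locally stationary processes

We write $\|\cdot\|_p$ for the $\mathcal L_p$-norm of a random variable and $\phi_s$ for the density of $N(0,s)$. Further, $\phi=\phi_1$, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$ for a fixed level $\alpha\in(0,1)$. For a function or vector $\theta$ let $\mathrm{osc}(\theta)=\sup\theta-\inf\theta$, so that $\mathrm{osc}(\theta)\le\mathrm{TV}(\theta)$. Finally,
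$$v(t)=t(1-t),\qquad h_t(s)=\min(s,t)-st .$$

Let $(\varepsilon_i)_{i\in\mathbb Z}$ be i.i.d., let $\mathcal F_i=(\dots,\varepsilon_{i-1},\varepsilon_i)$, and let $\mathcal F_i^*$ be $\mathcal F_i$ with $\varepsilon_0$ replaced by an independent copy. We observe
$$Y_i=\mu(i/n)+G(i/n,\mathcal F_i),\qquad i=1,\dots,n .\tag{2.1}$$
Fix a lag $k\ge1$ and abbreviate $G_i(t)=G(t,\mathcal F_i)$. For $t\in(0,1]$ put $\sigma^2(t)=\operatorname{Var}G_0(t)$ and $\rho(t)=\operatorname{Corr}(G_0(t),G_k(t))$. Let $\kappa^2(t)$ be the long run variance of the stationary sequence
$$\{G_i(t)G_{i+k}(t)-\rho(t)G_i(t)^2\}/\sigma^2(t),\qquad i\in\mathbb Z.\tag{2.2}$$
The second term in (2.2) accounts for the estimation of the local variance. The following is a uniform version of the class of Zhou (2013).

**Definition 2.1.** Fix $C>0$, $\chi\in(0,1)$ and $r\in\mathbb N$. The class $\mathcal P$ consists of all models (2.1) with the following properties.

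- **(A1)** There is a partition of $(0,1]$ into at most $r+1$ intervals, called pieces, such that for $s,t$ in the same piece
$$|\mu(t)-\mu(s)|+\|G_0(t)-G_0(s)\|_8\le C|t-s|.$$
- **(A2)** For all $t$ and $i\ge0$ we have $\mathbb EG_0(t)=0$, $\|G_0(t)\|_8\le C$ and $\|G(t,\mathcal F_i)-G(t,\mathcal F_i^*)\|_8\le C\chi^i$.
- **(A3)** For all $t$ we have $\sigma^2(t)\ge1/C$ and $\kappa^2(t)\ge1/C$.

**Example 2.1.** Let $G_i(t)=c(t)\sum_{j\ge0}a(t)^j\varepsilon_{i-j}$, where $a$ and $c$ are piecewise Lipschitz, $\sup|a|<1$ and $\inf c>0$. Suppose that the innovations are centred and non-degenerate with eight moments. For $k=1$ we have $\rho=a$ and $\kappa^2=1-a^2$. With a piecewise Lipschitz mean, (A1)–(A3) hold for suitable constants.

**Remark 2.1.** The mean, the variance and all other features may jump at the ends of the pieces. These points may be arbitrarily close to each other or to the boundary, and they will not be estimated.

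## 3 Tests for changes in a Gaussian sequence

Let $X_1,\dots,X_N$, $N\ge2$, be independent with $X_j\sim N(\theta_j,1/w_j)$. The weights $w_j>0$ are known and sum to one, which can always be arranged by rescaling. We write $d$ for the threshold on this scale. With $s_l=w_1+\dots+w_l$, the CUSUM process is
$$V(s_l)=s_l\sum_{j\le N}w_jX_j-\sum_{j\le l}w_jX_j,\qquad l=0,\dots,N,\tag{3.1}$$
extended to $[0,1]$ by linear interpolation. The corresponding limit model is
$$V=B+f_\theta,\qquad f_\theta(s)=s\int_0^1\theta-\int_0^s\theta ,\tag{3.2}$$
where $B$ is a Brownian bridge and $\theta$ is bounded and measurable. For the step $\theta=D\mathbf 1_{(\tau,1]}$ we have $f_\theta=Dh_\tau$, and we write $\mathbb P_{D,\tau}$ for the law of $V$.

In both models let $M=\max|V|$ and $M^+=\max V$, and let $\hat t$ and $\hat t^+$ be the smallest points at which these maxima are attained.

We first examine the existing test in model (3.2), replacing its bootstrap process by an independent Brownian bridge $B^*$. The statistic of Dette, Wu and Zhou (2019) is $T=\int V^2/\int h_{\hat t}^2$. Their Remark 4.2 compares $T-d^2$ with the $(1-\alpha)$-quantile, given $\hat t$, of
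$$\Big(2d\int B^*h_{\hat t}+\int (B^*)^2\Big)\Big/\int h_{\hat t}^2 .$$
Their Algorithm 4.1 does the same without the term $\int(B^*)^2$.

**Proposition 3.1.** *For every $d>0$, both tests reject with probability strictly larger than $\alpha$ under the null distribution $\mathbb P_{d,1/2}$.*

To describe a valid calibration, define for $x>0$
$$g_s^+(x)=\frac xs\,\phi_s(x),\qquad g_s(x)=\sum_{j\ge0}(-1)^jg_s^+\big((2j+1)x\big).$$
As a function of $s$, $g_s^+(x)$ is the density of the time at which a Brownian motion first reaches $x$. The function $g_s(x)$ is the part of this density due to paths that have not yet reached $-x$. In particular $0<g_s\le g_s^+$. For $d\ge0$ and $0<t<1$ put
$$p_d(t,x)=\frac{\int_x^\infty g_t(y)\,g_{1-t}(y)\cosh(d\,y)\,\mathrm dy}{\int_0^\infty g_t(y)\,g_{1-t}(y)\cosh(d\,y)\,\mathrm dy}.\tag{3.3}$$
Define $p_d^+(t,x)$ in the same way from the integrand $g_t^+(y)g_{1-t}^+(y)e^{d\,y}$, with $p_d^+(t,0)=1$ for all $t\in[0,1]$. The following is our main result.

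**Theorem 3.1.** *In model (3.1), the following hold for every $N\ge2$, all weights and every $d\ge0$.*

*(i) If $\sum_{j<N}|\theta_{j+1}-\theta_j|\le d$, then*
$$\mathbb P\big(p_d(\hat t,M)\le\alpha\mid\hat t\,\big)\le\alpha .$$

*(ii) If $\theta_j-\theta_i\le d$ for all $i<j$, then*
$$\mathbb P\big(p_d^+(\hat t^+,M^+)\le\alpha\mid\hat t^+\big)\le\alpha .$$

Part (ii) allows the means to oscillate arbitrarily often. The next result shows that nothing better is possible in the limit. In it, conditional laws given $\hat t=t$ are the versions obtained by Bayes' formula from a regular conditional law of the Brownian bridge.

**Theorem 3.2.** *Consider model (3.2) and the test $\varphi_d=\mathbf 1\{p_d(\hat t,M)\le\alpha\}$.*

*(i) The inequality of Theorem 3.1(i) holds if $\mathrm{TV}(\theta)\le d$, with equality if $d=0$. The inequality of Theorem 3.1(ii) holds if $\theta(t)-\theta(s)\le d$ for all $s<t$.*

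*Now let $\varphi$ be any test based on $V$ such that $\mathbb E_{\pm d,\tau}(\varphi\mid\hat t)\le\alpha$ almost surely, for both signs and every $\tau\in(0,1)$.*

*(ii) If $\varphi=\mathbf 1\{M>c(\hat t)\}$ for a measurable function $c$, then $\varphi\le\varphi_d$ almost surely under every $\theta$.*

*(iii) In general, for almost every $t$ and every $D>d$, the conditional power at a correctly dated jump,*
$$\lim_{\tau\to t}\tfrac12\big\{\mathbb E_{D,\tau}(\varphi\mid\hat t=t)+\mathbb E_{-D,\tau}(\varphi\mid\hat t=t)\big\},$$
*is at most that of $\varphi_d$.*

Both optimality statements concern tests that are valid conditionally on $\hat t$. This class includes the tests that condition on more.

**Remark 3.1.** The one-sided $p$-value is elementary. With $\lambda=d\sqrt{v(t)}$ and $z=x/\sqrt{v(t)}-\lambda$,
$$p_d^+(t,x)=\frac{(1+\lambda^2)\{1-\Phi(z)\}+(z+2\lambda)\phi(z)}{(1+\lambda^2)\Phi(\lambda)+\lambda\phi(\lambda)} .$$
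Here $z$ is the usual two-sample statistic for a difference of size $d$, computed as if the date were known. Its 5% critical values are as follows.

| $\lambda$ | 0 | 1 | 2 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| critical value | 2.80 | 2.48 | 2.27 | 1.98 | 1.83 | 1.64 |

**Remark 3.2.** For constant $\theta$ the limit law is classical. The location and height of the maximum of $|B|$ have a joint density proportional to
$$g_t(x)\,g_{1-t}(x),\qquad 0<t<1,\ x>0.\tag{3.4}$$
This is the formula of Csáki, Földes and Salminen (1987), applied to reflecting Brownian motion. Ferger (2018) studied the supremum of a Brownian bridge standardized at its maximizer and used it for classical hypotheses. Taylor, Loftus and Tibshirani (2016) derived related pivots for maxima of smooth Gaussian processes. What is new here is the comparison over the whole composite hypothesis with $d>0$.

## 4 Relevant changes of correlations for arbitrary thresholds

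We reduce model (2.1) to model (3.1) by estimating the correlation on short blocks. Let $m=2\lfloor n^{2/5}\rfloor$ and $N=\lfloor(n-k)/m\rfloor$. Let $I_j=\{(j-1)m+1,\dots,jm\}$, with halves $I_j'$ and $I_j''$.

For an index set $I$, let $\hat\rho(I)$ be the least squares slope in the regression of $Y_{i+k}$ on $(1,Y_i)$, $i\in I$. It is truncated to $[-2,2]$ and set to $0$ if undefined. We remove its leading bias by the half-sample device of Quenouille (1949):
$$Z_j=2\hat\rho(I_j)-\tfrac12\{\hat\rho(I_j')+\hat\rho(I_j'')\}.\tag{4.1}$$

Next, split $\{1,\dots,N\}$ into $K=\lceil n^{1/5}\rceil$ groups of consecutive indices whose sizes differ by at most one. For $j$ in a group $\mathcal G$, we estimate the long run variance from differences, in the spirit of Wu and Zhao (2007):
$$\hat\kappa_j^2=\hat\kappa_{\mathcal G}^2=\max\Big\{\frac1{\log n},\ \frac m{2(|\mathcal G|-1)}\sum_{i:\ i,\,i+1\in\mathcal G}(Z_{i+1}-Z_i)^2\Big\}.\tag{4.2}$$
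Fix a trimming constant $\zeta\in(0,1/2)$, which may be arbitrarily small.

**Algorithm 4.1.**

[1] Compute (4.1), (4.2) and $\hat J=m\sum_{j\le N}\hat\kappa_j^{-2}$.

[2] Put $X_j=\hat J^{1/2}Z_j$, $w_j=m\hat\kappa_j^{-2}/\hat J$ and $\hat d=\hat J^{1/2}\delta$. Compute $V$, $M$ and $\hat t$ from (3.1).

[3] Reject (1.3) if $p_{\hat d}(\hat t,M)\le\alpha$ and, in the case $\delta>0$, also $\hat t\in[\zeta,1-\zeta]$.

We denote the rejection event by $\mathcal R_n(\delta)$. The event obtained with $p^+$, $M^+$ and $\hat t^+$ is denoted by $\mathcal R_n^+(\delta)$.

**Theorem 4.1.** *Let $\mathcal P$ be the class of Definition 2.1.*

*(i) We have*
$$\limsup_{n\to\infty}\ \sup_{\delta\ge0}\ \sup_{P\in\mathcal P:\ \mathrm{TV}(\rho)\le\delta}P(\mathcal R_n(\delta))\le\alpha .$$
*Moreover, $P(\mathcal R_n(0))\to\alpha$ uniformly over the models in $\mathcal P$ with constant $\rho$.*

*(ii) If $\sqrt n\,\delta_n\to\infty$, then*
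$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P:\ \mathrm{osc}(\rho)\le\delta_n}P(\mathcal R_n(\delta_n))\le\alpha .$$

*(iii) For $\mathcal R_n^+(\delta)$, the inequality in (i) holds with $\mathrm{osc}(\rho)$ in place of $\mathrm{TV}(\rho)$.*

This uniformity costs no power, to first order, when the change can be dated.

**Theorem 4.2.** *Let $P_n\in\mathcal P$ be models in which $\rho$ is a step function with one jump of size $\Delta_n$ at $\tau_n$, where $\sqrt n|\Delta_n|\to\infty$. Put*
$$a_n=\int_0^{\tau_n}\kappa^{-2},\qquad b_n=\int_{\tau_n}^1\kappa^{-2},\qquad\Omega_n=\frac1{a_n}+\frac1{b_n},$$
*and assume that $a_n/(a_n+b_n)\to s^*\in(\zeta,1-\zeta)$. Then for every sequence $\delta_n\ge0$,*
$$P_n(\mathcal R_n(\delta_n))=\Phi\Big(\sqrt{n/\Omega_n}\,\big(|\Delta_n|-\delta_n\big)-z_\alpha\Big)+o(1).$$

**Remark 4.1.** The quantity $\Omega_n/n$ is the asymptotic variance of the difference of the inverse-variance weighted averages before and after $\tau_n$. Theorem 4.2 therefore gives the power of the two-sample test that knows $\tau_n$, $\kappa$ and the sign of the jump.

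For comparison, take a fixed jump at $\tau$ and a constant long run variance. The square root of the $\mathcal L_2$-type CUSUM statistic then has asymptotic variance $\kappa^2\{1+2v(\tau)\}/\{5v(\tau)^2\}$ (Dette and Wied (2016)), whereas $\Omega_n=\kappa^2/v(\tau)$. The ratio is at least $6/5$, and it is about $2.6$ for $\tau=0.1$.

**Remark 4.2.** For $d'>d\ge0$ the ratio $\cosh(d'y)/\cosh(d\,y)$ increases in $y>0$. Hence $p_d$ increases in $d$, and the events $\mathcal R_n(\delta)$ decrease in $\delta$. A relevant change is never reported while (1.1) is retained. Moreover, the supremum of the rejected thresholds (zero if there are none) is a lower confidence bound for $\mathrm{TV}(\rho)$. Its asymptotic coverage is at least $1-\alpha$, uniformly over $\mathcal P$. Several lags, each with its own threshold and date, can be combined by Bonferroni's inequality.

**Remark 4.3.** The test compares weighted averages before and after one date. It is designed for the alternative in (1.2), and we do not claim consistency against every $\rho$ with $\mathrm{TV}(\rho)>\delta$.

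## 5 Proofs

### 5.1 Proof of Theorem 3.1

In the two lemmas below, $w_1,\dots,w_l>0$ have sum $s$, and $y=(y_0,\dots,y_l)$ is a vector with $y_0=0$ and $y_l=x>0$. For $\eta\ge0$ put
$$u_\eta(x)=\int_{(-x,\,x+\eta)^{l-1}}\prod_{j=1}^l\phi_{w_j}(y_j-y_{j-1})\,\mathrm dy_1\cdots\mathrm dy_{l-1}.$$
Let $\nu_{x,\eta}$ be the law of $y$ obtained by normalizing the integrand. For $l=1$ there is no integration.

**Lemma 5.1.** *(a) For $0<x<x'$ there is a coupling of $y\sim\nu_{x,\eta}$ and $y'\sim\nu_{x',\eta}$ with $\max_j|y_j'-y_j|\le x'-x$.*

*(b) The ratio $u_0(x)/g_s(x)$ is nonincreasing in $x>0$.*

*Proof.* (a) We couple two Markov chains, as Holley (1974) and Corwin and Hammond (2014) do to prove monotonicity. Under $\nu_{x,\eta}$, the conditional law of an interior coordinate $y_j$ given the others is a normal law truncated to $(-x,x+\eta)$. Before truncation its variance depends only on the weights, and its mean is the convex combination
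$$(w_{j+1}y_{j-1}+w_jy_{j+1})/(w_j+w_{j+1}).$$

Each quantile of a truncated normal law is nondecreasing in this mean and in both truncation points. It shifts by $h$ when all three shift by $h$. Hence it moves by at most $h$ when each of the three moves by at most $h$.

Start Gibbs samplers for $\nu_{x,\eta}$ and $\nu_{x',\eta}$ with all interior coordinates equal to $0$. Update the coordinates cyclically, applying the conditional quantile functions to common uniform variables. The bound $\max_j|y_j'-y_j|\le x'-x$ holds initially, and each update preserves it. A full sweep has a transition density that is bounded below on the bounded state space, so each chain converges to its stationary law. Any weak limit point of the joint laws is the required coupling.

(b) Let $\eta>0$, and let $\pi_\eta(x)$ be the transition density from $0$ to $x$ in time $s$ of Brownian motion killed on leaving $(-x,x+\eta)$. Conditioning on its values at the times $w_1+\dots+w_j$ gives
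$$\frac{\pi_\eta(x)}{u_\eta(x)}=\mathbb P\big(-x<\bar y+\beta<x+\eta\ \text{ on }[0,s]\big).$$
Here $\bar y$ is the linear interpolation of $y\sim\nu_{x,\eta}$, and $\beta$ is an independent concatenation of independent Brownian bridges of lengths $w_1,\dots,w_l$. Under the coupling in (a), with the same $\beta$, the event for $x$ implies the event for $x'$. So this ratio is nondecreasing in $x$.

By the method of images,
$$\pi_\eta(x)=\sum_{j\in\mathbb Z}\big\{\phi_s\big(x+2j(2x+\eta)\big)-\phi_s\big(x+2\eta+2j(2x+\eta)\big)\big\}.$$
Extend $g_s^+=-\phi_s'$ to an odd function on $\mathbb R$. As $\eta\downarrow0$,
$$\frac{\pi_\eta(x)}{2\eta}\to\sum_{j\in\mathbb Z}g_s^+\big((4j+1)x\big)=g_s(x),\qquad u_\eta(x)\to u_0(x).$$
Thus $g_s/u_0$ is nondecreasing. ∎

**Lemma 5.2.** *Let $b_1,\dots,b_l\le b$ and*
$$u(x)=\int_{(-\infty,x)^{l-1}}\prod_{j=1}^l\phi_{w_j}(y_j-y_{j-1}-w_jb_j)\,\mathrm dy_1\cdots\mathrm dy_{l-1}.$$
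*Then $u(x)/\{g_s^+(x)e^{bx}\}$ is nonincreasing in $x>0$.*

*Proof.* Subtracting $b$ from every $b_j$ multiplies $u(x)$ by a constant times $e^{-bx}$. We may therefore assume $b=0$.

Pass to the variables $x-y_{l-j}$ and reverse the order of the pairs $(w_j,b_j)$. This shows that $u=U_l$, where
$$U_1(x)=\phi_{w_1}(x-w_1b_1),\qquad U_j(x)=\int_0^\infty\phi_{w_j}(x-y-w_jb_j)\,U_{j-1}(y)\,\mathrm dy .$$
We prove by induction that $U_j/g^+_{w_1+\dots+w_j}$ is nonincreasing. For $j=1$ the ratio is proportional to $e^{b_1x}/x$, and $b_1\le0$.

For the induction step put $t=w_1+\dots+w_{j-1}$, $w=w_j$, $a=-w_jb_j\ge0$ and
$$H(x)=\int_0^\infty\phi_w(x-y)\,g_t^+(y)\,\mathrm dy,\qquad x\in\mathbb R.$$
Since $g_{t+w}^+=\phi_w*g_t^+$ and $g_t^+$ is odd, $g_{t+w}^+(x)=H(x)-H(-x)$. Therefore
$$\frac{U_j(x)}{g_{t+w}^+(x)}=\frac{U_j(x)}{H(x+a)}\cdot\frac{H(x+a)}{H(x)}\cdot\Big(1-\frac{H(-x)}{H(x)}\Big)^{-1}.$$
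Each of the three positive factors is nonincreasing in $x>0$:

- The first is the mean of the nonincreasing function $U_{j-1}/g_t^+$ under the density proportional to $\phi_w(x+a-y)g_t^+(y)$ on $y>0$. These densities increase with $x$ in the likelihood ratio order.
- The second is nonincreasing because $H$ is a convolution of log-concave functions, and hence log-concave.
- For the third, $H(\pm x)$ equals $e^{-x^2/(2w)}\int_0^\infty e^{\pm xy/w}\phi_w(y)g_t^+(y)\,\mathrm dy$. So $H(-x)/H(x)$ is decreasing. ∎

*Proof of Theorem 3.1.* The process $V$ is uncorrelated with $\bar X=\sum w_jX_j$ and hence independent of it. Given $\bar X=0$, its increments are the variables $-w_jX_j\sim N(-w_j\theta_j,w_j)$ conditioned to sum to zero. So, with $y_0=y_N=0$ and $\gamma_j=\theta_{j+1}-\theta_j$, the density of $(V(s_j))_{0<j<N}$ is proportional to
$$\prod_{j=1}^N\phi_{w_j}(y_j-y_{j-1}+w_j\theta_j)\ \propto\ e^{\gamma\cdot y}\prod_{j=1}^N\phi_{w_j}(y_j-y_{j-1}),\qquad\gamma\cdot y=\sum_{j=1}^{N-1}\gamma_jy_j.\tag{5.1}$$

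(i) Almost surely $|V|$ has a unique maximizer, which is an interior grid point. Fix $l$. Integrate (5.1) over the other coordinates, subject to $|y_j|<x$, and add the contributions of $y_l=x$ and $y_l=-x$. By the symmetry $y\mapsto-y$, the density of $M$ given $\hat t=s_l$ is proportional to
$$u_0^L(x)\,u_0^R(x)\,\mathbb E_x\cosh(\gamma\cdot y).\tag{5.2}$$
Here $u_0^L$ and $u_0^R$ are the functions $u_0$ for the weights $(w_1,\dots,w_l)$ and $(w_N,\dots,w_{l+1})$. Under $\mathbb E_x$, the vectors $(y_0,\dots,y_l)$ and $(y_N,\dots,y_l)$ are independent with the corresponding laws $\nu_{x,0}$.

Let $x<x'$ and couple both vectors by Lemma 5.1(a). Since $\sum|\gamma_j|\le d$,
$$|\gamma\cdot y|\le d\,x,\qquad|\gamma\cdot y'|\le|\gamma\cdot y|+d\,(x'-x).$$
The function $\log\cosh$ is even, and convex and increasing on $[0,\infty)$. Hence
$$\frac{\cosh(\gamma\cdot y')}{\cosh(\gamma\cdot y)}\le\frac{\cosh(d\,x')}{\cosh(d\,x)} .$$
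It follows that $\mathbb E_x\cosh(\gamma\cdot y)/\cosh(d\,x)$ is nonincreasing.

Together with Lemma 5.1(b), this shows that (5.2) divided by $g_{s_l}(x)g_{1-s_l}(x)\cosh(d\,x)$ is nonincreasing. The likelihood ratio order implies the stochastic order, so
$$\mathbb P(M\ge x\mid\hat t=s_l)\le p_d(s_l,x)\qquad\text{for all }x>0.$$
As $p_d(s_l,\cdot)$ is continuous and strictly decreasing, (i) follows.

(ii) The test does not reject if $M^+=0$. Otherwise $\hat t^+=s_l$ for some $0<l<N$. By the left side of (5.1), the density of $M^+$ given $\hat t^+=s_l$ is proportional to a product of two functions of the form in Lemma 5.2. The first has drifts $-\theta_i$, $i\le l$. The second, read from right to left, has drifts $\theta_j$, $j>l$. The two maximal drifts add up to
$$\max_{j>l}\theta_j-\min_{i\le l}\theta_i\le d.$$
So this density divided by $g_{s_l}^+(x)g_{1-s_l}^+(x)e^{d\,x}$ is nonincreasing, and we conclude as in (i). ∎

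### 5.2 Proofs of Theorem 3.2 and Proposition 3.1

By the Cameron–Martin theorem, all laws in model (3.2) are equivalent to that of $B$. Hence $|V|$ and $V$ almost surely have unique maximizers in $(0,1)$. At such paths $(\hat t,M)$ and $(\hat t^+,M^+)$ are continuous functions of $V\in C[0,1]$.

*Proof of Theorem 3.2.* (i) The linear interpolation of $V$ at the points $j/N$ follows model (3.1) with $w_j=1/N$, the means being the averages of $\theta$ over the cells. These averages inherit the hypothesis on $\theta$. The corresponding statistics $(\hat t_N,M_N)$ converge almost surely to $(\hat t,M)$. For continuous $\psi\ge0$ on $[0,1]$ and $\alpha<\alpha'<1$, Fatou's lemma and Theorem 3.1 give
$$\mathbb E\big[\psi(\hat t)\mathbf 1\{p_d(\hat t,M)<\alpha'\}\big]\le\liminf_N\alpha'\,\mathbb E\psi(\hat t_N)=\alpha'\,\mathbb E\psi(\hat t).$$
Let $\alpha'\downarrow\alpha$. The one-sided case is identical. Equality for $d=0$ follows from (3.4).

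(ii) and (iii). Let $\mathbb E^t$ denote expectation under a regular conditional law of the Brownian bridge given $\hat t=t$. The density of $\mathbb P_{D,\tau}$ with respect to the law of $B$ is proportional to $e^{DV(\tau)}$, so
$$\mathbb E_{D,\tau}(\varphi\mid\hat t=t)=\mathbb E^t[\varphi\, e^{DV(\tau)}]\big/\,\mathbb E^t[e^{DV(\tau)}].$$
For almost every $t$, under $\mathbb E^t$ we have $|V(t)|=M$, the law of $V$ is symmetric, and $M$ has density proportional to (3.4). In particular all exponential moments of $M$ are finite. By dominated convergence, the limit in (iii) exists for every $D\ge0$ and equals
$$\Gamma_t(\varphi,D)=\mathbb E^t[\varphi\cosh(DM)]\big/\,\mathbb E^t[\cosh(DM)].$$
Applying the level condition along rational $\tau\to t$ gives $\Gamma_t(\varphi,d)\le\alpha$ for almost every $t$.

For $\varphi=\mathbf 1\{M>c(\hat t)\}$ this says that $c(t)>0$ and $p_d(t,c(t))\le\alpha$, which proves (ii). Further, $\Gamma_t(\varphi_d,d)=\alpha$, and $\cosh(DM)/\cosh(d\,M)$ increases in $M$ for $D>d$. The Neyman–Pearson lemma now gives (iii). ∎

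*Proof of Proposition 3.1.* Let $q(t)$ be the $(1-\alpha)$-quantile of $\int(B+d\,h_t)^2$. The corrected test rejects if and only if $\int V^2>q(\hat t)$. The uncorrected test has a smaller critical value, so it suffices to treat the corrected one.

Expansion in the sine basis gives
$$\int(B+d\,h_t)^2=\sum_{j\ge1}\lambda_j\big(\eta_j+a_j(t)\big)^2,\qquad\lambda_j=(j\pi)^{-2},\quad a_j(t)=\frac{\sqrt2\,d\sin(j\pi t)}{j\pi},$$
with independent standard normal $\eta_j$. The partial sums $A_l(t)=\sum_{j\le l}a_j(t)^2$ are at most $d^2/4$ and symmetric about $1/2$. They are strictly increasing on $[0,1/2]$, because
$$A_l'(t)=\frac{2d^2}\pi\sum_{j\le l}\frac{\sin(2j\pi t)}j$$
and $\sum_{j\le l}\sin(jx)/j>0$ for $0<x<\pi$ (the Fejér–Jackson inequality).

Such partial sums are known to order weighted noncentral $\chi^2$ variables (Mathew and Nordström (1997)). We need a strict version. Let $\Pi$ be a compound Poisson process with rate $1/2$ and $\chi^2_2$ jumps, independent of the $\eta_j$. The Poisson mixture representation of the noncentral $\chi^2$ law and summation by parts show that $\int(B+d\,h_t)^2$ has the law of
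$$Q_t=\sum_j\lambda_j\eta_j^2+R_t,\qquad R_t=\sum_l(\lambda_l-\lambda_{l+1})\,\Pi(A_l(t)).$$
Hence $q$ is symmetric about $1/2$ and nondecreasing on $[0,1/2]$.

With positive probability $\Pi$ has exactly one jump in $[0,d^2/4]$, this jump lies in $(A_1(1/4),A_1(1/2)]$, and its size is below $q(1/2)$. On this event $R_{1/4}<R_{1/2}<q(1/2)$. The variable $\sum\lambda_j\eta_j^2$ has a continuous law with support $[0,\infty)$. Therefore $\mathbb P(Q_{1/4}\le q(1/2)<Q_{1/2})>0$, which yields $q(1/4)<q(1/2)$.

Under $\mathbb P_{d,1/2}$ the rejection probability is thus at least
$$\alpha+\mathbb P_{d,1/2}\Big(\hat t<\tfrac14,\ \ q(\tfrac14)<\int V^2<q(\tfrac12)\Big).$$
The last event contains a non-empty open set of continuous paths vanishing at $0$ and $1$. It therefore has positive probability. ∎

### 5.3 Two auxiliary results

Let $c_d(t)$ and $c_d^+(t)$ be the solutions $x$ of $p_d(t,x)=\alpha$ and $p_d^+(t,x)=\alpha$.

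**Lemma 5.3.** *As $d\to\infty$, both $c_d(t)$ and $c_d^+(t)$ equal $d\,v(t)+z_\alpha\sqrt{v(t)}+o(1)$, uniformly in $t\in[\zeta,1-\zeta]$.*

*Proof.* Put $\lambda=d\sqrt{v(t)}$ and substitute $y=d\,v(t)+z\sqrt{v(t)}$ in (3.3). The integrand becomes proportional to $\phi(z)$ times
$$\mathbf 1\{z>-\lambda\}\Big(1+\frac z\lambda\Big)^2\frac{g_t(y)g_{1-t}(y)}{g_t^+(y)g_{1-t}^+(y)}\,\big(1+e^{-2d\,y}\big).$$
Along any sequence with $d\to\infty$ and $t\in[\zeta,1-\zeta]$, this factor tends to $1$ for each $z$ and is eventually at most $2(1+|z|)^2$. The normalized density therefore converges to $\phi$, and so do its quantiles. For $p^+$ the last two factors are absent. ∎

Now let $P_n\in\mathcal P$ be an arbitrary sequence of models. Put
$$\rho_j=\rho(jm/n),\qquad\kappa_j=\kappa(jm/n),\qquad J=m\sum_{j\le N}\kappa_j^{-2},\qquad w_j^0=m\kappa_j^{-2}/J,$$
and $s_l^0=\sum_{j\le l}w_j^0$. Let $\hat\theta$ be the function equal to $\hat J^{1/2}\rho_j$ on $(s_{j-1},s_j]$. Let $\theta^0$ be the deterministic function equal to $J^{1/2}\rho_j$ on $(s_{j-1}^0,s_j^0]$.

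**Lemma 5.4.** *Under $P_n$ we have $J\asymp n$, and the following hold.*

*(a) $\hat J/J\to1$ and $\sum_j|w_j-w_j^0|\to0$ in probability.*

*(b) The process $B_n=V-f_{\hat\theta}$ converges weakly in $C[0,1]$ to a Brownian bridge.*

*(c) $\sup|f_{\hat\theta}-f_{\theta^0}|=o_p(1)\,J^{1/2}\mathrm{osc}(\rho)$.*

*Proof.* All implied constants depend only on $C,\chi,r,k$. Note that $N\asymp n^{3/5}$ and $m/n\asymp m^{-3/2}$.

Let $U_i(t)$ be the vector $(G_i,G_{i+k},G_i^2,G_iG_{i+k})(t)$ minus its mean $a(t)=(0,0,\sigma^2,\rho\sigma^2)(t)$. By (A2) and Hölder's inequality, its $\mathcal L_4$ dependence coefficients are $O(\chi^i)$. The martingale decomposition of Wu (2005, 2007) then gives, uniformly in $t$,
$$\Big\|\sum_{i\le l}U_i\Big\|_4=O(\sqrt l),\qquad|\mathbb EU_0U_l^\top|=O(\chi^{l}),\qquad\|U_i-\mathbb E(U_i\mid\varepsilon_{i-l},\dots,\varepsilon_{i+k})\|_4=O(\chi^l).\tag{5.3}$$
So $\kappa^2$ is bounded, and $J\asymp n$. Within a piece $\rho$ is Lipschitz, and
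$$|\kappa^2(t)-\kappa^2(s)|=O\Big(\sum_{l\ge0}\min(|t-s|,\chi^l)\Big)=O(|t-s|^{3/4}).\tag{5.4}$$

*Step 1: expansion of $Z_j$.* Call block $j$ regular if all points $i/n$ with $(j-1)m<i\le jm+k$ lie in one piece. For large $n$ at most $2r$ blocks are irregular.

Take a regular block and $I\in\{I_j,I_j',I_j''\}$. Subtract $\mu(jm/n)$ from the data, which does not change $\hat\rho(I)$. Then $\hat\rho(I)=\Psi(A_I)$, where $A_I$ is the average of $(Y_i,Y_{i+k},Y_i^2,Y_iY_{i+k})$ over $I$, and $\Psi(x)$ is the truncation of $(x_4-x_1x_2)/(x_3-x_1^2)$. Write $a=a(jm/n)$, and let $\bar U_I$ be the average of $U_i(jm/n)$ over $I$. By (A1) and (5.3),
$$\|A_I-a-\bar U_I\|_4=O(m/n),\qquad\|\bar U_I\|_4=O(m^{-1/2}).$$

The function $\Psi$ is bounded. By (A3), its derivatives up to order three are bounded on a ball of fixed radius around $a$. Hence there are a bounded linear form $L$ and a bounded symmetric bilinear form $Q$ such that, for all $x\in\mathbb R^4$,
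$$\Psi(a+x)=\rho_j+Lx+Q(x,x)+O\big(\min(|x|^2,|x|^3)\big).$$
Here $LU_i$ is the sequence (2.2). Since $\bar U_{I_j}=(\bar U_{I_j'}+\bar U_{I_j''})/2$, the diagonal quadratic terms cancel in (4.1). We obtain
$$Z_j=\rho_j+L\bar U_{I_j}+Q(\bar U_{I_j'},\bar U_{I_j''})+R_j,\qquad\|R_j\|_1=O(m^{-3/2}),\quad\|R_j\|_2=O(m^{-1}).$$

Let $\xi_j=\mathbb E(\sqrt m\,L\bar U_{I_j}\mid\varepsilon_i,\ i\in I_j)$. These variables are independent, centred and bounded in $\mathcal L_4$. By (5.3),
$$\|\xi_j-\sqrt m\,L\bar U_{I_j}\|_4=O(m^{-1/2}),\qquad\operatorname{Var}\xi_j=\kappa_j^2+O(m^{-1/2}).$$
Again by (5.3), the variable
$$\sqrt m\,\{L\bar U_{I_j}+Q(\bar U_{I_j'},\bar U_{I_j''})\}-\xi_j$$
has $\mathcal L_2$-norm $O(m^{-1/2})$ and mean $O(m^{-3/2})$. It lies within $O(\sqrt m\,\chi^m)$ in $\mathcal L_2$ of its conditional expectation given the innovations with indices in $I_{j-1}\cup I_j\cup I_{j+1}$. Let $R_j'$ be this conditional expectation minus its mean. The sequence $(R_j')$ is centred and 2-dependent, and
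$$\sqrt m\,(Z_j-\rho_j)=\xi_j+R_j'+R_j'',\qquad\|R_j'\|_2+\|R_j''\|_2=O(m^{-1/2}),\quad\|R_j''\|_1=O(m^{-1}).\tag{5.5}$$

For an irregular block define $\xi_j$ and $R_j'$ by the same formulas, which involve only the stationary sequence $U_i(jm/n)$. Define $R_j''$ by the identity in (5.5). Since $|Z_j|\le6$, we then have $\|R_j''\|_1=O(\sqrt m)$. Altogether,
$$N^{-1/2}\sum_{j\le N}\|R_j''\|_1=O\big(\sqrt N/m+\sqrt{m/N}\big)=O(n^{-1/10}).\tag{5.6}$$

*Step 2: the weights.* Call a group regular if all of its blocks are regular. Such a group lies in one piece, and at most $2r$ groups are irregular. Let $\kappa_{\mathcal G}$ be the value of $\kappa_j$ at the first index of $\mathcal G$.

In a regular group, $\sqrt m(Z_{j+1}-Z_j)$ differs from $\xi_{j+1}-\xi_j$ by $O(m^{-1/2})$ in $\mathcal L_2$. The average of $(\xi_{j+1}-\xi_j)^2/2$ over the group has variance $O(K/N)$, and by (5.4) its mean is $\kappa_{\mathcal G}^2+O(K^{-3/4}+m^{-1/2})$. Since $m^{-1/2}\asymp(K/N)^{1/2}\asymp K^{-1}$, Minkowski's inequality and (A3) give
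$$\|\hat\kappa_{\mathcal G}-\kappa_{\mathcal G}\|_2=O(K^{-3/4}).$$
For large $n$ the floor in (4.2) can only reduce this error. The sum of the squared errors over the regular groups is thus $O_p(K^{-1/2})$, and by (A3)
$$\sum_{\mathcal G\text{ regular}}\big(\hat\kappa_{\mathcal G}^{-2}-\kappa_{\mathcal G}^{-2}\big)^2=o_p(1).\tag{5.7}$$
In the irregular groups $\hat\kappa_{\mathcal G}^{-2}\le\log n$. With (5.4), it follows that $N^{-1}\sum_j|\hat\kappa_j^{-2}-\kappa_j^{-2}|=o_p(1)$. This proves (a).

*Step 3: partial sums.* We have $B_n(s)=sW_n(1)-W_n(s)$, where $W_n$ is piecewise linear with
$$W_n(s_l)=(Nm/\hat J)^{1/2}S_l,\qquad S_l=N^{-1/2}\sum_{j\le l}\hat\kappa_j^{-2}\sqrt m\,(Z_j-\rho_j).$$
By (5.6), the terms $R_j''$ contribute $O_p(n^{-1/10}\log n)$ to $\max_l|S_l|$.

Let $S_{\mathcal G}^*$ be the largest absolute partial sum of $N^{-1/2}(\xi_j+R_j')$ within the group $\mathcal G$. Doob's inequality, applied to the residue classes of $j$ modulo 3, gives $\|S_{\mathcal G}^*\|_2=O(K^{-1/2})$. Replacing each $\hat\kappa_{\mathcal G}^{-2}$ by $\kappa_{\mathcal G}^{-2}$ changes the remaining part of $S_l$ by at most
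$$\sum_{\mathcal G}|\hat\kappa_{\mathcal G}^{-2}-\kappa_{\mathcal G}^{-2}|\,S_{\mathcal G}^*=o_p(1)+O_p(K^{-1/2}\log n).$$
Here we used (5.7) and the Cauchy–Schwarz inequality for the regular groups.

The weights are now deterministic. Doob's inequality allows us to drop the $R_j'$ and, by (5.4), to replace $\kappa_{\mathcal G}^{-2}$ by $\kappa_j^{-2}$. Hence
$$\max_l\Big|W_n(s_l)-\sum_{j\le l}\sqrt{w_j^0}\;\xi_j/\kappa_j\Big|=o_p(1).$$
The summands are independent, have variances $w_j^0(1+o(1))$ and satisfy Lyapunov's condition. By the invariance principle for triangular arrays, their partial sums, interpolated at the times $s_l^0$, converge to Brownian motion.

Let $\Lambda$ be the piecewise linear map with $\Lambda(s_l^0)=s_l$. Then $\sup_s|\Lambda(s)-s|\le\sum|w_j-w_j^0|=o_p(1)$. So $W_n$ also converges to Brownian motion, which proves (b).

For (c), note that adding a constant to $\rho$ changes neither $f_{\hat\theta}$ nor $f_{\theta^0}$. So we may assume $|\rho_j|\le\mathrm{osc}(\rho)$. Then for all $s$
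$$\Big|\hat J^{-1/2}\int_0^{\Lambda(s)}\hat\theta-J^{-1/2}\int_0^s\theta^0\Big|\le\mathrm{osc}(\rho)\sum_j|w_j-w_j^0| ,$$
and (c) follows from (a) and the bound on $\Lambda$. ∎

### 5.4 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Take arbitrary sequences $\delta_n\ge0$ and $P_n\in\mathcal P$ satisfying the null hypothesis in question. It suffices to show that every subsequence has a further subsequence along which the claim holds. We may thus assume that $d_n=J^{1/2}\delta_n\to d\in[0,\infty]$. After subtracting a constant, $\theta^0$ takes values in $[0,d_n]$.

*Case 1: $d<\infty$.* Along a subsequence $\theta^0$ converges weakly in $L^2[0,1]$ to a function $\theta$ with values in $[0,d]$. If $\mathrm{TV}(\rho)\le\delta_n$, Helly's selection theorem allows us to take $\mathrm{TV}(\theta)\le d$. The functions $f_{\theta^0}$ are uniformly Lipschitz, so they converge uniformly to $f_\theta$.

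By Lemma 5.4, $V$ converges weakly to $B+f_\theta$, and $\hat d\to d$ in probability. The functions $p$ and $p^+$ are jointly continuous in $(d,t,x)$ for $0<t<1$. Hence the $p$-values converge in law to those of model (3.2). The portmanteau theorem and Theorem 3.2(i) bound the limit superior of the rejection probability by $\alpha$. If $\delta_n=0$, the limiting two-sided $p$-value is uniform and there is no trimming, so the rejection probability tends to $\alpha$.

*Case 2: $d=\infty$.* Here we use only $\mathrm{osc}(\rho)\le\delta_n$. Along a subsequence $\theta^0/d_n$ converges weakly to some $\theta:[0,1]\to[0,1]$. By Lemma 5.4, $f_{\hat\theta}/\hat d\to f_\theta$ uniformly in probability.

For any bounded $\vartheta$, the ratio $f_\vartheta(s)/v(s)$ is the mean of $\vartheta$ on $(s,1]$ minus its mean on $[0,s]$. Hence $|f_{\hat\theta}|\le\hat d\,v$ and $|f_\theta|\le v$.

Let $\hat e$ be the sign of $V(\hat t)$. By Lemma 5.3, rejection implies $\hat t\in[\zeta,1-\zeta]$ and
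$$\hat e\,B_n(\hat t)\ge z_\alpha\sqrt{v(\hat t)}+\big\{\hat d\,v(\hat t)-\hat e\,f_{\hat\theta}(\hat t)\big\}+o_p(1).\tag{5.8}$$
The term in braces is nonnegative. Dividing by $\hat d$ shows that rejection implies $F(\hat e,\hat t)\le o_p(1)$, where $F(e,t)=v(t)-ef_\theta(t)$.

The function $F$ is continuous and nonnegative on the compact set $\{\pm1\}\times[\zeta,1-\zeta]$. It vanishes at $(1,t)$ only if $\theta=\mathbf 1_{(t,1]}$ almost everywhere, and at $(-1,t)$ only if $\theta=\mathbf 1_{[0,t]}$ almost everywhere. So it has at most one zero.

If there is no zero, the rejection probability tends to $0$. If $(e_0,t_0)$ is the zero, then for each neighbourhood of it, the probability of rejecting with $(\hat e,\hat t)$ outside that neighbourhood tends to $0$. By (5.8) and Lemma 5.4(b), the limit superior of the rejection probability is at most
$$\mathbb P\big(e_0B(t_0)\ge z_\alpha\sqrt{v(t_0)}\big)=\alpha .$$
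The same argument, with $\hat t^+$ and $\hat e=1$, applies to $\mathcal R_n^+$.

The two cases together prove (i) and (iii), and Case 2 proves (ii). ∎

*Proof of Theorem 4.2.* We treat $\Delta_n>0$; for $\Delta_n<0$ replace $V$ by $-V$. We have $f_{\hat\theta}=Dh_S$, where $D=\hat J^{1/2}\Delta_n$ and $S=s_l$ with $l=\max\{j:jm/n\le\tau_n\}$. By Lemma 5.4(a) and (5.4), in probability,
$$S\to s^*,\qquad\frac{\hat J}{n(a_n+b_n)}\to1,\qquad D\to\infty .$$

Since $\sup|B_n|=O_p(1)$, it follows that $\hat t-S=o_p(1)$, and that $V(\hat t)>0$ with probability tending to one. In particular the trimming is asymptotically irrelevant. The inequality $V(\hat t)\ge V(S)$ and the tightness of $B_n$ in $C[0,1]$ give
$$D\min(S,1-S)\,|\hat t-S|\le D\{h_S(S)-h_S(\hat t)\}\le B_n(\hat t)-B_n(S)=o_p(1).$$
Therefore $M=D\,v(\hat t)+B_n(s^*)+o_p(1)$.

Passing to a subsequence, we may assume that $\sqrt n\,\delta_n$ is bounded or tends to infinity. In the first case $c_{\hat d}(\hat t)=O_p(1)$, and both sides of the asserted formula tend to $1$. In the second case Lemma 5.3 shows that, outside an event of vanishing probability, the test rejects if and only if
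$$(D-\hat d)\sqrt{v(\hat t)}+B_n(s^*)/\sqrt{v(s^*)}\ge z_\alpha+o_p(1).$$
The second term converges in law to $N(0,1)$. Since $\hat J\,v(\hat t)=(1+o_p(1))\,n/\Omega_n$, the first term equals $(1+o_p(1))\sqrt{n/\Omega_n}\,(\Delta_n-\delta_n)$. Along a further subsequence the deterministic factor converges in $[-\infty,\infty]$, and the formula follows. ∎

## References

Andrews, I., Kitagawa, T. and McCloskey, A. (2021). Inference after estimation of breaks. *Journal of Econometrics* 224, 39–59.

Aue, A. and Horváth, L. (2013). Structural breaks in time series. *Journal of Time Series Analysis* 34, 1–16.

Bastian, P. and Dette, H. (2025). Multiscale detection of practically significant changes in a gradually varying time series. arXiv:2504.15872.

Bücher, A., Dette, H. and Heinrichs, F. (2021). Are deviations in a gradually varying mean relevant? A testing approach based on sup-norm estimators. *Annals of Statistics* 49, 3583–3617.

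Carrington, R. and Fearnhead, P. (2023). Improving power by conditioning on less in post-selection inference for changepoints. arXiv:2301.05636.

Corwin, I. and Hammond, A. (2014). Brownian Gibbs property for Airy line ensembles. *Inventiones Mathematicae* 195, 441–508.

Csáki, E., Földes, A. and Salminen, P. (1987). On the joint distribution of the maximum and its location for a linear diffusion. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 23, 179–194.

Dette, H. and Wied, D. (2016). Detecting relevant changes in time series models. *Journal of the Royal Statistical Society, Series B* 78, 371–394.

Dette, H., Wu, W. and Zhou, Z. (2019). Change point analysis of correlation in non-stationary time series. *Statistica Sinica* 29, 611–643. Numbering refers to arXiv:1801.10478.

Elliott, G. and Müller, U. K. (2014). Pre and post break parameter inference. *Journal of Econometrics* 180, 141–157.

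Ferger, D. (2018). On the supremum of a Brownian bridge standardized by its maximizing point with applications to statistics. *Statistics and Probability Letters* 134, 63–69.

Holley, R. (1974). Remarks on the FKG inequalities. *Communications in Mathematical Physics* 36, 227–231.

Hyun, S., Lin, K. Z., G'Sell, M. and Tibshirani, R. J. (2021). Post-selection inference for changepoint detection algorithms with application to copy number variation data. *Biometrics* 77, 1037–1049.

Jewell, S., Fearnhead, P. and Witten, D. (2022). Testing for a change in mean after changepoint detection. *Journal of the Royal Statistical Society, Series B* 84, 1082–1104.

Mathew, T. and Nordström, K. (1997). Inequalities for the probability content of a rotated ellipse and related stochastic domination results. *Annals of Applied Probability* 7, 1106–1117.

Mies, F. (2023). Functional estimation and change detection for nonstationary time series. *Journal of the American Statistical Association* 118, 1011–1022.

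Quenouille, M. H. (1949). Approximate tests of correlation in time-series. *Journal of the Royal Statistical Society, Series B* 11, 68–84.

Taylor, J. E., Loftus, J. R. and Tibshirani, R. J. (2016). Inference in adaptive regression via the Kac–Rice formula. *Annals of Statistics* 44, 743–770.

Wied, D., Krämer, W. and Dehling, H. (2012). Testing for a change in correlation at an unknown point in time using an extended functional delta method. *Econometric Theory* 28, 570–589.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences* 102, 14150–14154.

Wu, W. B. (2007). Strong invariance principles for dependent random variables. *Annals of Probability* 35, 2294–2320.

Wu, W. B. and Zhao, Z. (2007). Inference of trends in time series. *Journal of the Royal Statistical Society, Series B* 69, 391–410.

Zhou, Z. (2013). Heteroscedasticity and autocorrelation robust structural change detection. *Journal of the American Statistical Association* 108, 726–740.
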